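# When silence is informative: remote estimation of unstable integer-valued autoregressive processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor observes $X_{t+1}=aX_t+W_t$, where the innovations are symmetric and unimodal, and decides when to send the state to an estimator. For real-valued states, the estimator can ignore silence and use the Kalman-like prediction. The same has been asserted for integer-valued states. We give counterexamples for every integer $|a|\ge2$ and study the true trade-off.

For long-term average squared error and innovations of finite variance, the least distortion at transmission rate $\alpha\to0$ is asymptotic to $\alpha|a|^{2/\alpha}$ times a periodic function of $1/\alpha$. The Kalman-like estimator is asymptotically optimal if and only if $\mathbb P(|Z|\le r)/r$ is nonincreasing, where $Z=\lim a^{-t}X_t$. If the innovations are integer-valued and their characteristic function vanishes at no point $2\pi/|a|^j$, this estimator loses a constant factor at almost every phase of $1/\alpha$.

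We also solve two integer-valued families at all rates, for discounted and average costs. The first has squared error, finitely supported innovations, and $|a|$ above an explicit bound. There an optimal sensor tests a delayed state against a possibly asymmetric interval. The second has Hamming distortion and innovations uniform on $q$ points, with $|a|<q<2|a|$.

## I. Introduction

### A. Motivation and literature overview

A sensor that pays for each packet stays silent much of the time, and the receiver must extrapolate from the last packet. Since the decision to stay silent depends on the state, silence carries information. If the receiver cannot profit from this information, the estimator is known in advance and only a threshold has to be designed. Otherwise the sensor and the estimator must be designed together.

For symmetric unimodal noise, the standard conclusion is that silence can be ignored. Hajek, Mitzel and Yang [2] proved a result of this type for paging a random walk. Lipsa and Martins [3] and Molin and Hirche [5] treated real-valued autoregressive processes, and Nayyar, Başar, Teneketzis and Veeravalli [4] treated integer-valued random walks. Outside these hypotheses silence can help. See the numerical results for bimodal noise in [5], and the estimators derived for a prescribed sampler in [7].

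Chakravorty and Mahajan [1] used this structure to compute the least distortion at a given transmission rate, which they call the distortion-transmission function. They treat integer-valued sources (Model A) and real-valued sources (Model B) in parallel, with an arbitrary coefficient $a$. The structural statement for integer sources appears again in [6, Theorem 2]. However, the result of [4] on which [1] relies for Model A assumes $a=1$.

We ask what the fundamental limits of Model A are when $|a|\ge2$. The answer depends on arithmetic. For instance, take squared error and innovations uniform on $q$ points. Then the Kalman-like estimator is asymptotically optimal at low average rates exactly when $a$ divides $q$. Theorems 1, 3 and 4 of [1] therefore do not hold in the generality stated. Our counterexamples do not concern Model B or the case $|a|\le1$, which includes the birth-death example computed in [1].

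### B. Contributions

We obtain the following results.

1. *Low-rate limit.* For average squared error, finite variance and $|a|>1$, we find the asymptotics of the distortion-transmission function in both models (Theorem 1).
2. *When silence can be ignored.* In the same setting, we give a necessary and sufficient condition for asymptotic optimality of the Kalman-like estimator. In Model A it fails unless the innovation law satisfies one of countably many linear equations (Theorem 2).
3. *Strongly unstable sources.* For squared error, finitely supported innovations and sufficiently large $|a|$, we solve Model A at all rates (Theorem 3). Within this family, the Kalman-like estimator can be worse by any factor below two.
4. *Uniform innovations.* For Hamming distortion and $|a|<q<2|a|$, we solve Model A in closed form (Theorem 4). This family gives counterexamples for every $|a|\ge2$, every admissible distortion function and every discount factor.

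### C. Notation

We write $b=|a|$ and $x^+=\max(x,0)$. The relation $u\sim v$ means $u/v\to1$. For an even pmf $p$ on $\mathbb Z$, we put $\hat p(\theta)=\sum_np_n\cos n\theta$. When $\beta=1$, the quantity $1/(1-\beta)$ is read as $\infty$.

## II. Model and problem formulation

### A. Model

Let $X_0=0$ and $X_{t+1}=aX_t+W_t$, with $W_t$ i.i.d. We assume $b>1$ throughout and use the two models of [1].

- **Model A.** The coefficient, the states and the estimates are integers. The pmf $p$ of $W_t$ is even and nonincreasing on $\mathbb Z_{\ge0}$, and $p_0<1$.
- **Model B.** These quantities are real. The density of $W_t$ is bounded, even and nonincreasing on $\mathbb R_{\ge0}$.

After seeing $X_0,\dots,X_t$, the sensor either sends $X_t$ ($U_t=1$) or stays silent ($U_t=0$). The receiver forms $\hat X_t$ from the packets and silences up to time $t$. Both may use shared randomness independent of the source.

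The distortion is $d(X_t-\hat X_t)$, where $d$ is even, nondecreasing on the positive half-line, and zero only at $0$. Hamming distortion is $d(e)=\mathbf 1\{e\ne0\}$.

### B. Performance measures

For $\beta\in(0,1)$, a strategy has distortion and rate
$$D=(1-\beta)\,\mathbb E\sum_{t\ge0}\beta^td(X_t-\hat X_t),\qquad N=(1-\beta)\,\mathbb E\sum_{t\ge0}\beta^tU_t .$$
For $\beta=1$, these are the upper limits of the corresponding expected time averages.

### C. Problem formulations

**Problem 1 (Costly communication).** For $\lambda>0$, find $C^*_\beta(\lambda)=\inf(D+\lambda N)$.

**Problem 2 (Constrained communication).** For $\alpha\in(0,1)$, find $D^*_\beta(\alpha)=\inf\{D:N\le\alpha\}$.

The *Kalman-like estimator* starts from $\hat X_0=0$. It uses $\hat X_t=X_t$ when a packet arrives and $\hat X_t=a\hat X_{t-1}$ otherwise. We write $C^K_\beta$ and $D^K_\beta$ for the two infima when this estimator is imposed and the sensor is unrestricted. The curves computed in [1] use this estimator, so they cannot lie below $C^K_\beta$ and $D^K_\beta$.

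## III. The main results

### A. Reduction to a single cycle

A *cycle* consists of estimates $\hat x_0=0,\hat x_1,\hat x_2,\dots$, chosen independently of the source, and a stopping time $\tau\ge1$. Both may be randomized. Put
$$M=\mathbb E\sum_{t<\tau}\beta^t,\qquad L=\mathbb E\sum_{t<\tau}\beta^td(X_t-\hat x_t),$$
and consider only cycles for which these are finite.

A cycle defines a strategy by repetition. After a transmission at time $s$, apply a fresh copy of the cycle to $X_{s+t}-a^tX_s$. The estimate is $a^tX_s+\hat x_t$, and the next transmission occurs at $s+\tau$. Define
$$L^*(T)=\inf\{L:M=T\},\qquad V^*(\gamma)=\sup(\gamma M-L).$$
Define $L^K$ and $V^K$ in the same way with $\hat x\equiv0$.

The next lemma combines the renewal formulas of [1] with the bias sequences of [5]. It is proved in Appendix A.

**Lemma 1.** The function $L^*$ is finite, convex and nondecreasing on $[1,1/(1-\beta))$. For $\alpha\in(0,\beta)$ and $T=1/(\alpha+1-\beta)$,
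$$D^*_\beta(\alpha)=\frac{L^*(T)}T,\qquad C^*_\beta(\lambda)=\inf_{\text{cycles}}\frac{L+\lambda}M-(1-\beta)\lambda. \tag{1}$$
The same statements hold for the Kalman-like quantities, using cycles with $\hat x\equiv0$.

**Remark 1.** By (1), $V^K(\gamma)\le\lambda<V^*(\gamma)$ implies $C^*_\beta(\lambda)<C^K_\beta(\lambda)$. Conditioning on the randomization shows that the better cycle can be deterministic. If $D^*_\beta(\alpha)<D^K_\beta(\alpha)$, this applies with $\gamma$ a subgradient of $L^K$ at $T$ and $\lambda=V^K(\gamma)$. Thus every gap in Problem 2 gives a gap in Problem 1 that needs no shared randomness.

### B. Results for low transmission rates

In this subsection $\beta=1$, $d(e)=e^2$ and $\mathbb EW_0^2<\infty$. As is classical for explosive autoregressions [8], $a^{-t}X_t$ converges to
$$Z=\sum_{j\ge0}a^{-j-1}W_j .$$

The low-rate limit is a static problem for $Z$. A *plan* consists of a random real sequence $(z_s)_{s\in\mathbb Z}$ independent of $Z$, and an integrable integer-valued variable $\nu$, which may depend on $Z$, on $z$ and on further randomness. Its cost is
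$$J=\mathbb E\sum_{s<\nu}b^{2s}(Z-z_s)^2 .$$
For $T\in\mathbb R$, let $\Lambda^*(T)=\inf\{J:\mathbb E\nu\ge T\}$ and $\Psi^*(T)=b^{-2T}\Lambda^*(T)$. Define $\Lambda^K$ and $\Psi^K$ in the same way with $z\equiv0$.

**Theorem 1 (Low-rate limit).** In both models, for average squared error and innovations of finite variance, $\Psi^*$ and $\Psi^K$ are positive, continuous and $1$-periodic. As $\alpha\to0$,
$$D^*_1(\alpha)\sim\alpha\,b^{2/\alpha}\,\Psi^*(1/\alpha),\qquad D^K_1(\alpha)\sim\alpha\,b^{2/\alpha}\,\Psi^K(1/\alpha).$$

Section V contains the proof.

**Theorem 2 (When silence can be ignored).** Under the assumptions of Theorem 1, the following hold.

1. $D^K_1(\alpha)/D^*_1(\alpha)\to1$ as $\alpha\to0$ if and only if
$$r\mapsto\mathbb P(|Z|\le r)/r\quad\text{is nonincreasing on }(0,\infty). \tag{2}$$
2. If the law of $Z$ is singular, then $\Psi^*<\Psi^K$ on an open set of full Lebesgue measure. For every $x$ in this set, $D^K_1/D^*_1$ tends to a limit greater than one along $\alpha=1/(n+x)$, $n\to\infty$.
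3. In Model A, the law of $Z$ is singular whenever $\hat p(2\pi/b^j)\ne0$ for all $j\ge1$.

Condition (2) holds whenever $Z$ has a unimodal density, as it does for a Gauss–Markov source. For integer sources we obtain the following classification.

**Corollary 1.** In Model A with finite variance, condition (2) holds

1. never, if $p_0>1/2$, or if $p_n$ is proportional to $\theta^{|n|}$ or $\theta^{n^2}$ with $0<\theta<1$;
2. if and only if $b$ divides $q$, when $p$ is uniform on $q=2m+1$ points;
3. if and only if $(b,p_1)$ is $(2,\frac14)$ or $(3,\frac13)$, when $p$ is supported on $\{-1,0,1\}$.

In each listed case in which (2) fails, the law of $Z$ is singular.

Theorem 2 and Corollary 1 are proved in Section VI.

### C. Results for strongly unstable sources

Consider Model A with $d(e)=e^2$, and let $p$ have support $\{-m,\dots,m\}$. Put $v_t=\mathbb EX_t^2$. For $1\le n\le2m+1$, let $I_n$ consist of the first $n$ terms of $0,1,-1,2,-2,\dots$, and let $P_n=\mathbb P(W_0\in I_n)$. For $j\ge0$, let $c_{j,n}$ be an integer nearest to $a^j\,\mathbb E[W_0\mid W_0\in I_n]$, and put
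$$e_{j,n}=v_j+\mathbb E\big[(a^jW_0-c_{j,n})^2\bigm| W_0\in I_n\big].$$

**Definition 1.** The *delayed cycle* $(j,n)$ has
$$\tau=\min\{t>j:X_{t-j}\notin I_n\},\qquad \hat x_t=c_{j,n}\mathbf 1\{t>j\}.$$

Thus the sensor disregards its $j$ most recent observations when deciding whether to transmit. For even $n$, its test is asymmetric.

**Theorem 3.** Consider Model A with squared error and $\beta\in(0,1]$. Suppose that $p$ has support $\{-m,\dots,m\}$ and
$$b\ge25\,m\,(p_0/p_m)^{3/2}. \tag{3}$$
Then the delayed cycle $(j,n)$ has
$$M_{j,n}=\sum_{t=0}^j\beta^t+\frac{\beta^{j+1}P_n}{1-\beta p_0},\qquad L_{j,n}=\sum_{t=0}^j\beta^tv_t+\frac{\beta^{j+1}P_n}{1-\beta p_0}\,e_{j,n}, \tag{4}$$
and rate $\alpha_{j,n}=1/M_{j,n}-(1-\beta)$. Moreover:

1. For every $\lambda>0$, some delayed cycle is optimal for Problem 1.
2. On $(0,\beta(1-p_0)]$, $D^*_\beta$ is the lower convex envelope of the points $(\alpha_{j,n},L_{j,n}/M_{j,n})$. It vanishes at larger rates.

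**Corollary 2.** Fix a finitely supported $p$, $\beta\in(0,1]$ and $j\ge1$. For squared error,
$$\liminf_{b\to\infty}\frac{D^K_\beta(\alpha_{j,2})}{D^*_\beta(\alpha_{j,2})}\ge1+\frac{p_1}{p_0}.$$

Both results are proved in Section VII.

### D. Results for uniform innovations

**Theorem 4.** In Model A, let $p$ be uniform on $q=2m+1$ points, where $b<q<2b$. For $\beta\in(0,1]$, put $x=\beta/q$ and
$$\Gamma=\frac1{1-x-x^2}\quad\text{if }q=b+1,\qquad \Gamma=\frac{1-x}{1-2x}\quad\text{if }q\ge b+2 .$$

1. For Hamming distortion,
$$D^*_\beta(\alpha)=\max\{1-\Gamma(\alpha+1-\beta),\ \beta-x-\alpha,\ 0\},\qquad D^K_\beta(\alpha)=\frac{(\beta-x-\alpha)^+}{1-x}.$$
2. For every distortion function and every $\alpha$ in the nonempty interval $\big[\frac x{\Gamma-1}-(1-\beta),\ \beta-x\big)$,
$$0<D^*_\beta(\alpha)=d(1)(\beta-x-\alpha)\le(1-x)D^K_\beta(\alpha).$$

The choice $q=2b-1$ is available for every $b\ge2$. The proof is in Section VII.

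### E. An example: ternary innovations

Let $W_t$ be uniform on $\{-1,0,1\}$, with $\beta=1$ and $d(e)=e^2$.

*The case $a=2$.* At rate $5/12$, an optimal sensor stays silent while $|X_t-2^t/6|<1$. The estimator uses the integer nearest to $2^t/6$, namely $0,0,1,1,3,5,11,\dots$. The distortion is $1/4$. With the Kalman-like estimator it is at least $3/8$.

*The case $a=3$.* Here $Z$ is uniform on $[-\frac12,\frac12]$, and the Kalman-like estimator is asymptotically optimal. Formula (6) below gives $\Lambda^*(T)=\frac3{32}+\frac13(T-1)^3$ for $\frac32\le T\le\frac52$.

*The case $a=26$.* At rate $1/3$, the delayed cycle $(1,2)$ uses the bias $c_{1,2}=13$ and has distortion $511/9\approx56.8$. The best distortion with the Kalman-like estimator is $322/3\approx107.3$.

## IV. Salient features and discussion

### A. Why the majorization argument does not extend

The proofs in [2]–[4] need the prediction step to preserve unimodality. On $\mathbb R$, multiplication by $a$ does so. On $\mathbb Z$ it leaves holes when $b\ge2$, and this has two effects.

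First, descendants of neighbouring states can overlap away from the prediction. In the example with $a=2$, the weights of $X_2$ on $\{-3,\dots,3\}$ are proportional to $1,1,2,1,2,1,1$. Theorem 4 exploits such overlaps.

Second, mass can gather in clusters. Suppose a symmetric threshold cuts two clusters. It can then be better to keep all of one, discard the other and move the estimate. This effect underlies Theorems 2 and 3.

### B. Condition (2) does not guarantee optimality at every rate

**Proposition 1.** In Model A, suppose that $p_0p_c+p_1p_{c-a}>p_0^2+p_1p_a$ for some integer $c$. Then, for every $d$ and $\beta$, we have $C^*_\beta(\lambda)<C^K_\beta(\lambda)$ at $\lambda=d(1)/(1-\beta p_0+\beta p_a)$.

*Proof.* Put $\gamma=\lambda(1-\beta p_0)$ and $h(y)=\lambda\mathbf 1\{y=0\}$. Then $h(y)\ge\gamma-d(y)+\beta\,\mathbb Eh(ay+W_0)$, with equality for $|y|\le1$. Telescoping gives $V^K(\gamma)\le\lambda$.

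Now take $\hat x_1=0$ and $\hat x_t=a^{t-2}c$ for $t\ge2$. Stay silent at time $1$ if $X_1\in\{0,1\}$, and afterwards while $X_t=\hat x_t$. This cycle has
$$\gamma M-L=\gamma+\beta\big[p_0\gamma+p_1(\gamma-d(1))\big]+\beta^2\lambda(p_0p_c+p_1p_{c-a}).$$
The right side equals $\lambda$ when $c=0$, so it exceeds $\lambda$ for the given $c$. Apply Remark 1. ∎

Take $a=2$ and $c=1$. The proposition applies to the birth-death innovations with $p_1=0.3$ used in [1]. It also applies to $p=(1,6,15,20,15,6,1)/64$, although there $Z$ is a sum of six independent uniform variables and satisfies (2).

## V. Proof of Theorem 1

### A. Preliminary results

The following bound is proved in Appendix B.

**Lemma 2.** There are $c_0<\infty$ and $\theta<1$ such that $\sup_c\mathbb P(|Z-c|\le b^{-s})\le c_0\theta^s$ for all integers $s\ge0$. In particular, $Z$ has no atoms and $\mathbb E\big|\log|Z|\big|<\infty$.

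Plans with constant $\nu$ and $z\equiv0$ show that $\Lambda^*$ is finite. It is nondecreasing, and mixing plans shows that it is convex, hence continuous. Replacing $(\nu,z_s)$ by $(\nu+1,z_{s-1})$ gives $\Lambda^*(T+1)=b^2\Lambda^*(T)$. The same holds for $\Lambda^K$.

For any plan and $s\ge0$, split according to whether $|Z-z_s|\le b^{-\lfloor s/2\rfloor}$. Lemma 2 and Markov's inequality give
$$\mathbb P(\nu>s)\le c_0\theta^{\lfloor s/2\rfloor}+Jb^{-s}.$$
Summing gives $\mathbb E\nu\le c_1+c_2J$, with constants independent of the plan. So $\Lambda^*(T)>0$ for large $T$, and by scaling for all $T$. Since $\Lambda^K\ge\Lambda^*$, the stated properties of $\Psi^*$ and $\Psi^K$ follow.

### B. Lower bound

Take a cycle with $\mathbb E\tau=T$. Form a plan with $\nu=\tau$, $z_t=a^{-t}\hat x_t$ for $t\ge0$, and $z_t=0$ for $t<0$. The variable $a^tZ-X_t$ is a copy of $Z$, so it has mean zero. It is independent of $X_t$, $\hat x_t$ and $\{\tau>t\}$ jointly. Hence
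$$J=L+\Big(T+\frac1{b^2-1}\Big)\mathbb EZ^2 ,$$
and $L^*(T)\ge\Lambda^*(T)-O(T)$.

### C. Upper bound

Fix $x\in[0,1]$ and $\varepsilon>0$. By continuity, some plan has $\mathbb E\nu>x$ and $J<\Lambda^*(x)+\varepsilon$. Clip $\nu$ to $[-h,h]$ and set $z_s=0$ for $s<-h$. This increases $J$ by at most $\mathbb EZ^2\sum_{s<-h}b^{2s}$, so both strict inequalities persist for a large integer $h$.

For $n>h$, put $t_0=n-h$ and build a cycle as follows. Draw $z$ from the shared randomness, and let $\hat x_t$ be an integer nearest to $a^tz_{t-n}$. At time $t_0$, the sensor draws an independent copy $\tilde Z$ of $Z$ and forms
$$Z'=a^{-t_0}(X_{t_0}+\tilde Z).$$
The pair $(Z',z)$ has the law of $(Z,z)$. The sensor draws $\nu$ from the plan's conditional law given this pair and sets $\tau=n+\nu$. This is a stopping time because $\tau\ge t_0$.

Write $X_t-\hat x_t=a^t(Z'-z_{t-n})+\eta_t$. Up to a rounding error of at most $1/2$, $\eta_t$ equals $X_t-a^tZ'$. For $t\le t_0$, this difference is distributed as $-Z$. For $t_0<t<n+h$, it equals
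$$(X_t-a^{t-t_0}X_{t_0})-a^{t-t_0}\tilde Z,$$
whose second moment is bounded independently of $n$. Thus $\sum_{t<n+h}\mathbb E\eta_t^2=O(n)$, and Minkowski's inequality gives
$$\sqrt L\le b^n\sqrt J+O(\sqrt n).$$

The cycle has $M\ge n+x$, and $\varepsilon$ was arbitrary. Together with the lower bound, this shows $b^{-2n}L^*(n+x)\to\Lambda^*(x)$. The functions are monotone and the limit is continuous, so the convergence is uniform on $[0,1]$. Hence $L^*(T)\sim\Lambda^*(T)$, and (1) gives the asymptotics of $D^*_1$.

Both constructions match $\hat x\equiv0$ with $z\equiv0$, so they also prove the result for $D^K_1$. ∎

## VI. Proofs of Theorem 2 and Corollary 1

### A. Preliminary results

Put $f(r,c)=\mathbb E\big(r^2-(Z-c)^2\big)^+$. For $k>0$, let
$$\nu_k=\min\{s\in\mathbb Z:b^s|Z|>k\},\qquad\Theta(k)=\mathbb E\nu_k .$$
By Lemma 2, $\Theta$ is finite and continuous. It is nondecreasing and $\Theta(bk)=\Theta(k)+1$, so it maps onto $\mathbb R$.

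Every plan of finite cost satisfies
$$k^2\,\mathbb E\nu-J=\sum_{s\in\mathbb Z}\Big(\mathbb E\big[(k^2-b^{2s}(Z-z_s)^2)\mathbf 1\{s<\nu\}\big]-k^2\mathbf 1\{s<0\}\Big). \tag{5}$$
The $s$-th expectation is at most $b^{2s}\,\mathbb Ef(kb^{-s},z_s)$, with equality for the plan $(\nu_k,0)$. This plan therefore maximizes (5) among plans with $z\equiv0$. It follows that $k^2$ is a subgradient of $\Lambda^K$ at $\Theta(k)$, and that
$$\Lambda^K(\Theta(k))=\sum_{s\in\mathbb Z}b^{2s}\,\mathbb E\big[Z^2\,\mathbf 1\{b^s|Z|\le k\}\big]. \tag{6}$$

Call $k$ *good* if $(\nu_k,0)$ maximizes (5) among all plans. Equivalently, $\Lambda^*=\Lambda^K$ at $\Theta(k)$ and $k^2$ is a subgradient of $\Lambda^*$ there.

If $k$ is good and $r=kb^{-s}$ for some integer $s$, then
$$f(r,c)\le f(r,0)\qquad\text{for }0\le c\le(1-1/b)r. \tag{7}$$
To see this, change $z_s$ to $c$ and the event $\{s<\nu_k\}$ to $\{|Z-c|\le r\}$. Since $r-c\ge r/b$ and $r+c\le br$, the events remain nested and still define a plan. The value of (5) changes by $b^{2s}(f(r,c)-f(r,0))$, which cannot be positive.

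Finally, let $H(y)=\mathbb P(Z\le y)-\frac12$. This function is continuous and odd. Integration by parts gives $f(r,c)=2\int_{c-r}^{c+r}(y-c)H(y)\,dy$. Hence, for $0\le c\le r$,
$$\partial_cf(r,c)=2r\big[H(r+c)-H(r-c)\big]-2\int_{r-c}^{r+c}H(y)\,dy. \tag{8}$$

### B. Proof of Theorem 2

*Proof of Part 1).* By Theorem 1, the ratio tends to one exactly when $\Lambda^*\equiv\Lambda^K$. Condition (2) says that $H(r)/r$ is nonincreasing.

Assume (2). For $0\le c\le r$, put $\kappa=H(r+c)/(r+c)$. Then $H(y)\ge\kappa y$ on $[0,r+c]$, so (8) gives $\partial_cf\le4rc\kappa-4rc\kappa=0$. For $c>r\ge u>0$,
$$\mathbb P(|Z-c|\le u)\le2u\,\frac{H(c+u)}{c+u}\le2H(u)=\mathbb P(|Z|\le u).$$
Since $f(r,c)=\int_0^r2u\,\mathbb P(|Z-c|\le u)\,du$ and $f$ is even in $c$, we obtain $f(r,c)\le f(r,0)$ for all $c$. By (5), every $k$ is good, and so $\Lambda^*\equiv\Lambda^K$.

Conversely, assume $\Lambda^*\equiv\Lambda^K$. Then every $k$ is good, so (7) holds for every $r$. Fix $0<r_1<r_2$ and put
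$$F(c)=\int_{r_1}^{r_2}r^{-2}f(r,c)\,dr .$$
Then $F(c)\le F(0)$ for small $c>0$. By (8), Fubini's theorem and the continuity of $H$,
$$\lim_{c\downarrow0}\frac{F'(c)}{4c}=\int_{r_1}^{r_2}\frac{dH(r)}r-\int_{r_1}^{r_2}\frac{H(r)}{r^2}\,dr=\frac{H(r_2)}{r_2}-\frac{H(r_1)}{r_1}.$$
This limit cannot be positive, which proves (2).

*Proof of Part 2).* A finite positive singular measure has symmetric derivative $+\infty$ almost everywhere with respect to itself [9, Theorem 7.15]. Thus $\mathbb P(|Z|\in S)=1$, where
$$S=\Big\{r>0:\ \frac{H(r+c)-H(r-c)}{c}\to\infty\text{ as }c\downarrow0\Big\}.$$
For $r\in S$, (8) is positive for all small $c>0$, so (7) fails. Hence no point of $\tilde S=\bigcup_sb^sS$ is good.

For $k<k'$ we have
$$\Theta(k')-\Theta(k)=\sum_s\mathbb P(k<b^s|Z|\le k').$$
So the Stieltjes measure $d\Theta$ is carried by $\tilde S$. Its image under the continuous map $\Theta$ is Lebesgue measure. Therefore almost every $x$ equals $\Theta(k)$ for some $k\in\tilde S$.

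Take such an $x$ at which the convex function $\Lambda^K$ is differentiable. Suppose $\Lambda^*(x)=\Lambda^K(x)$. Since $\Lambda^*\le\Lambda^K$, every subgradient of $\Lambda^*$ at $x$ is a subgradient of $\Lambda^K$, and so equals $k^2$. Then $k$ is good, a contradiction. Thus $\Lambda^*<\Lambda^K$ almost everywhere, and the set where this holds is open by continuity.

*Proof of Part 3).* We use the Fourier argument of Erdős [10]. Since $\hat p$ equals $1$ at multiples of $2\pi$,
$$\mathbb Ee^{2\pi ib^nZ}=\prod_{j\ge1}\hat p(2\pi/b^j)\qquad\text{for all }n\ge0 .$$
No factor vanishes, and $0\le1-\hat p(\theta)\le\theta^2\,\mathbb EW_0^2/2$, so the product is nonzero. By the Riemann–Lebesgue lemma, the law of $Z$ is not absolutely continuous.

The Jessen–Wintner theorem [11] states that the sum of a convergent series of independent discrete variables has a law that is purely discrete, purely singular continuous or absolutely continuous. Hence the law of $Z$ is singular. ∎

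### C. Proof of Corollary 1

In each case we either verify Part 3) of Theorem 2 or show that $Z$ has a unimodal density.

1) If $p_0>1/2$, then $\hat p\ge2p_0-1>0$. For the other two laws, $\hat p$ is a positive multiple of a Poisson kernel or of a periodized Gaussian, and is again positive.

2) Here $\hat p(\theta)=\sin(q\theta/2)/(q\sin(\theta/2))$, which vanishes at $2\pi/b^j$ only if $b^j$ divides $q$.

Conversely, let $q=bq'$. Write $W_j=aW_j'+W_j''$, where the two terms are independent and $W_j'$, $W_j''$ are uniform on centred intervals of $q'$ and $b$ integers. The sum $\sum_ja^{-j-1}W_j''$ is uniform on $[-\frac12,\frac12]$. Adding $W_0'$ gives a variable uniform on $[-q'/2,q'/2]$. The remaining part of $Z$ is $Y=\sum_{j\ge1}a^{-j}W_j'$, and $|Y|\le q'/2$. So the density of $Z$ at $y\ge0$ is $\mathbb P(Y\ge y-q'/2)/q'$, which is nonincreasing.

3) Here $p_1\le1/3$, and $\hat p(\theta)=0$ means $\cos\theta=1-1/(2p_1)\le-1/2$. For $\theta=2\pi/b^j$, this forces $j=1$ and one of the two listed pairs. For these pairs $Z$ is triangular and uniform, respectively. ∎

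## VII. Proofs of the exact results

### A. Proof of Theorem 3

Put $\rho=p_m/p_0$, $w=m/(b-1)$ and $R_t=w(b^t-1)$, so that $|X_t|\le R_t$. Since $p_0\ge1/(3m)$, assumption (3) gives
$$w\le\rho/24,\qquad\rho^2b^2p_m\ge200. \tag{9}$$

Because $b>2m$, each value of $X_s$ arises from only one innovation sequence. In particular, $X_s\in I_n$ if and only if $W_0=\dots=W_{s-2}=0$ and $W_{s-1}\in I_n$. These events decrease in $s$. Also, $X_{s+j}$ is $a^jX_s$ plus an independent copy of $X_j$. This proves (4).

Fix $\gamma>0$, and choose $j\ge0$ with $2R_j\le\sqrt\gamma<2R_{j+1}$. Put
$$G_t=\max_{c\in\mathbb Z}\mathbb E\big(\gamma-(X_t-c)^2\big)^+ .$$
Every cycle satisfies $\gamma M-L\le\sum_t\beta^tG_t$.

For $t\le j$, we may take $|c|\le R_t$, and then the positive part is superfluous. Hence $G_t=\gamma-v_t$.

For $t>j$, the variable $X_t$ is $a^{j+1}X_{t-j-1}$ plus an independent copy of $X_{j+1}$. Values belonging to different values of $X_{t-j-1}$ are at least $b^{j+1}-2R_{j+1}>2\sqrt\gamma$ apart. So only one value of $X_{t-j-1}$ contributes, and $G_t\le p_0^{t-j-1}G_{j+1}$. Therefore
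$$V^*(\gamma)\le\sum_{t=0}^j\beta^t(\gamma-v_t)+\frac{\beta^{j+1}}{1-\beta p_0}\,G_{j+1}. \tag{10}$$

**Lemma 3.** For this choice of $j$, $G_{j+1}\le\max_nP_n(\gamma-e_{j,n})$.

*Proof.* We first show that
$$G_{j+1}\le\max_{c\in\mathbb Z}\sum_ip_i\big(\gamma-v_j-(a^ji-c)^2\big)^+. \tag{11}$$
Let $c$ attain $G_{j+1}$. Write $a^{-j}X_{j+1}=W_0+Y$, where $Y$ is independent of $W_0$, has mean zero and satisfies $|Y|\le w$. For $|i|\le m$, put
$$r=b^{-j}\sqrt\gamma,\qquad u_i=i-a^{-j}c,\qquad\theta_i=\mathbb P(|u_i+Y|\le r).$$
Let $\ell$ be the number of indices with $\theta_i>0$.

If every $\theta_i$ is $0$ or $1$, as always happens when $j=0$, then (11) is immediate. If $\ell=1$, then $G_{j+1}\le p_0G_j=p_0(\gamma-v_j)$, and (11) holds again. We rule out the remaining case by randomized rounding.

Suppose $\ell\ge2$ and some $\theta_i$ lies in $(0,1)$. We have $\ell-1\le2(r+w)$. So every such $i$ satisfies
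$$|u_i|\ge r-w\ge\frac{\ell-1}2-2w\ge\frac{5\ell}{24}. \tag{12}$$
For these $i$, the oscillation of $(u_i+y)^2$ over $|y|\le w$ is $4w|u_i|$. The covariance of a bounded variable with the indicator of an event of probability $\theta$ is at most $\theta(1-\theta)$ times the oscillation of the variable. With $\Delta=\sum_ip_i\theta_i(1-\theta_i)|u_i|$, this gives
$$b^{-2j}G_{j+1}\le\sum_ip_i\theta_i(r^2-\mathbb EY^2-u_i^2)+4w\Delta. \tag{13}$$

Form a random set $I$ by including each $i$ independently with probability $\theta_i$. Consider the payoff
$$\sum_{i\in I}p_i\big(r^2-\mathbb EY^2-(i-y)^2\big)$$
of a centre $y$. For $y\in b^{-j}\mathbb Z$, this payoff never exceeds $b^{-2j}G_{j+1}$. At $y=a^{-j}c$, its mean is the sum in (13).

Move $y$ to the $p$-weighted mean of $I$. The payoff increases by $(\sum_Ip_iu_i)^2/\sum_Ip_i$, read as zero when $I$ is empty. Since $\sum_Ip_i\le\ell p_0$, the mean increase is at least
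$$\frac1{\ell p_0}\sum_ip_i^2\theta_i(1-\theta_i)u_i^2\ge\frac{5\rho}{24}\Delta ,$$
by (12). Rounding the new centre to $b^{-j}\mathbb Z$ costs at most $\ell p_0b^{-2j}/4$. By (9) and (13), the resulting mean payoff is at least
$$b^{-2j}G_{j+1}+\frac{\rho\Delta}{24}-\frac{\ell p_0}{4b^{2j}}.$$

Every value of $Y$ has probability at least $p_m^j$. Hence $\theta_i(1-\theta_i)\ge p_m^j/2$ for some $i$, and (9) and (12) give
$$\frac{\rho\Delta}{24}\ge\frac{5\ell p_0\rho^2p_m^j}{1152}\ge\frac{1000}{1152}\cdot\frac{\ell p_0}{b^{2j}}>\frac{\ell p_0}{4b^{2j}}.$$
So the mean payoff exceeds $b^{-2j}G_{j+1}$, which is impossible. This proves (11).

In (11), shifting $c$ by a multiple of $a^j$ or changing its sign only permutes the positive parts, indexed by $i\in\mathbb Z$. When $c/a^j\in[0,\frac12]$, they are nonincreasing along $0,1,-1,2,\dots$, as are the weights $p_i$. By the rearrangement inequality, the maximum is attained at such a $c$. The positive terms are then indexed by some $I_n$, and their sum is at most $P_n(\gamma-e_{j,n})$. ∎

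By (4), (10) and Lemma 3,
$$V^*(\gamma)=\max_{j,n}\,(\gamma M_{j,n}-L_{j,n})\qquad\text{for all }\gamma\ge0 .$$
This function increases continuously from $0$ to $\infty$. Choose $\gamma$ with $V^*(\gamma)=\lambda$. Then every cycle has $(L+\lambda)/M\ge\gamma$, with equality for a delayed cycle. Part 1) follows from (1).

The same identity shows, by convex duality, that on $[M_{0,1},1/(1-\beta))$ the function $L^*$ is the lower convex envelope of the points $(M_{j,n},L_{j,n})$. The map $(M,L)\mapsto(1/M-(1-\beta),L/M)$ takes segments to segments. Since $L_{0,1}=0$ and $\alpha_{0,1}=\beta(1-p_0)$, Part 2) follows. ∎

### B. Proof of Corollary 2

Put $\kappa=\beta^{j+1}/(1-\beta p_0)$. The total expected discounted time during which $t\le j$ or $X_{t-j}=0$ is $M_{j,1}$. At all other times $|X_t|\ge(1-w)b^j$. Since $M_{j,2}-M_{j,1}=\kappa p_1$,
$$L^K(M_{j,2})\ge\kappa p_1(1-w)^2b^{2j}.$$
On the other hand, (4) gives
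$$L^*(M_{j,2})\le L_{j,2}=\kappa\,\frac{p_0p_1}{p_0+p_1}\,b^{2j}+O(b^{2j-2}).$$
Divide the two bounds and let $b\to\infty$, so that $w\to0$. ∎

### C. Proof of Theorem 4

Replacing $X_t$ by $(-1)^tX_t$ if necessary, assume $a>0$. Call $y$ a *child* of $i$, and $i$ a *parent* of $y$, if $|y-ai|\le m$. Since $m<a$, a point has at most two parents, and two parents are adjacent. The only parent of $0$ is $0$.

*1) Converse for Hamming distortion.* Let $n_0=n_1=1$. For $t\ge1$, put $n_{t+1}=n_t+n_{t-1}$ if $q=a+1$, and $n_{t+1}=2n_t$ otherwise. Then $\sum_tn_tx^t=\Gamma$.

At most $n_t$ innovation sequences of length $t$ lead to any given point. For $q\ge a+2$, this follows from the bound of two parents. For $q=a+1$, only points congruent to $a/2$ modulo $a$ have two parents. So one of any two adjacent points has a single parent, and the bound follows by induction. (For $a=2$ this is the classical Fibonacci bound for Stern's sequence [12].)

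The quantity $M-L$ is the expected discounted number of steps before $\tau$ at which the estimate is exact. Hence
$$M-L\le\Gamma,\qquad M-L\le1+xM. \tag{14}$$
The second bound uses $\mathbb P(\tau>t,\ X_t=\hat x_t)\le\mathbb P(\tau>t-1)/q$. Thus
$$L^*(T)\ge\max\{T-\Gamma,\ (1-x)T-1,\ 0\}. \tag{15}$$

*2) Achievability.* The cycle with $\hat x\equiv0$ that stops when $X_t\ne0$ has $M=1/(1-x)$ and $L=0$.

A second cycle stays silent while $X_t$ belongs to a pair of adjacent points $\{\hat x_t,y_t\}$, starting with $\hat x_1=0$ and $y_1=1$. The two points have $q-a$ common children.

- If $q\ge a+2$, take two adjacent common children as the next pair.
- If $q=a+1$, take the common child as $\hat x_{t+1}$. Take as $y_{t+1}$ its neighbour that is a child of $\hat x_t$.

By induction, exactly $n_t$ silent sequences lead to $\hat x_t$. Also, $\hat x_{t+1}$ is a child of every silent point at time $t$. So both bounds in (14) are equalities, and $M=(\Gamma-1)/x$.

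Replacing $\tau$ by $\max(\tau,n)$ in the second cycle keeps $M-L=\Gamma$, and $M\to1/(1-\beta)$ as $n\to\infty$. Mixing these cycles shows that (15) is an equality.

If $\hat x\equiv0$, then $M-L\le\sum_t\beta^t\,\mathbb P(X_t=0)=1/(1-x)$. Prolonging the first cycle attains this bound, so $L^K(T)=(T-1/(1-x))^+$. Part 1) now follows from (1).

*3) General distortion.* Since $d(e)\ge d(1)\mathbf 1\{e\ne0\}$, the lower bounds on $L^*$ and $L^K$ remain valid after multiplication by $d(1)$. The two basic cycles make errors of size at most one. Hence
$$L^*(T)=d(1)\big((1-x)T-1\big)\le(1-x)L^K(T)\qquad\text{for }\frac1{1-x}\le T\le\frac{\Gamma-1}x .$$
This interval has positive length because $\Gamma>1/(1-x)$. Part 2) follows from (1). ∎

## VIII. Conclusion

For unstable integer-valued sources, symmetry and unimodality of the innovations do not justify the Kalman-like estimator. For average squared error and finite variance, the low-rate behaviour is governed by the law of $Z$, and condition (2) decides whether silence can be ignored in the limit. For two families, we found the trade-off and the optimal strategies at every rate.

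We have not determined the trade-off at a fixed rate for arbitrary $a$ and $p$, and the constant in (3) has not been optimized. We also do not know whether $D^K_\beta\le2D^*_\beta$ always holds in Model A under squared error. By Corollary 2, no smaller constant is possible.

## Appendix A. Proof of Lemma 1

Mixing cycles shows that $L^*$ is convex. It is nonnegative and $L^*(1)=0$, so it is nondecreasing. Cycles with $\hat x\equiv0$, a large threshold and a large deadline have finite $L$, and their values of $M$ approach $1/(1-\beta)$. So $L^*$ is finite on the stated interval.

Repeating a cycle gives $D=L/M$ and $N=1/M-(1-\beta)$. For $\beta<1$, this follows by summing a geometric series with ratio $\mathbb E\beta^\tau=1-(1-\beta)M$. For $\beta=1$, it is the renewal-reward theorem. This proves the upper bounds in (1).

For the converse, take any strategy and any $\gamma\ge0$ with $V^*(\gamma)<\infty$. Split $\{0,\dots,n-1\}$ into blocks that begin at time $0$ and at each transmission. Condition on the randomization and on the history up to the start $s$ of a block. The estimates under continued silence then form a fixed sequence, and the length of the block is a bounded stopping time.

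After subtracting $a^tX_s$ from the states and the estimates, the block is a cycle, except that its first estimate may be inexact. Correcting that estimate only lowers the distortion. So the conditional mean of $\sum\beta^t(\gamma-d(X_t-\hat X_t))$ over the block is at most $\beta^sV^*(\gamma)$. Summing over blocks gives
$$\mathbb E\sum_{t<n}\beta^t\big(\gamma-d(X_t-\hat X_t)\big)\le V^*(\gamma)\Big(1+\mathbb E\sum_{t<n}\beta^tU_t\Big).$$
Normalize and let $n\to\infty$ to obtain
$$\gamma\le D+V^*(\gamma)(N+1-\beta).$$

For Problem 1, take $\gamma=\inf(L+\lambda)/M$, so that $V^*(\gamma)\le\lambda$. For Problem 2, take a subgradient $\gamma$ of $L^*$ at $T$, so that $V^*(\gamma)=\gamma T-L^*(T)$. These choices give the lower bounds in (1). The Kalman-like case is identical. ∎

## Appendix B. Proof of Lemma 2

In Model B, $Z$ has a bounded density, which suffices.

In Model A we extract a Bernoulli part, as in [13]. Since $p_0\ge p_1>0$, each $W_j$ can be generated as a fair bit in $\{0,1\}$ with probability $2p_1$, and from a residual law otherwise. Let $B$ be the number of indices $j<s$ at which a fair bit is used.

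Condition on everything except the values of these $B$ bits. Different bit strings give values of $Z$ that differ by nonzero multiples of $b^{-s}$. An interval of length $2b^{-s}$ contains at most three of these $2^B$ equally likely values. Hence
$$\mathbb P(|Z-c|\le b^{-s})\le3\,\mathbb E2^{-B}=3(1-p_1)^s .$$
The bound excludes atoms and gives integrability of the negative part of $\log|Z|$. The positive part is integrable because $\mathbb EZ^2<\infty$. ∎
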